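\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\higradavg}{\emph{HiGradAvgDP}}
\newcommand{\userldp}{\emph{UserLDP}}

\title{A Short Proof of Subject Level Differential Privacy\\
in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the subject level privacy guarantee for
\emph{hierarchical gradient averaging}, due to Marathe, Kanani, Peterson
and Steele. Their argument defers to the moments accountant analysis of
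DP-SGD, whose hard part is a moment bound for the subsampled Gaussian
mechanism. We obtain such a bound from one integration by parts and the
inequality of arithmetic and geometric means. A single calculation covers
both addition and removal of a subject, at every sampling rate and noise
level. The result is a self-contained proof of about a page, with explicit
constants. The original statement is false if read literally. We prove it
under four conventions, and show that it fails when any one of them is
dropped.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Differential Privacy (DP)~\cite{dmns} in Federated Learning (FL) can
protect a data item~\cite{abadi}, a federation user~\cite{mcmahan}, or a
\emph{subject}: a person who owns several items, possibly held by several
users. Marathe et al.~\cite{marathe} study the last of these. Their
algorithm \higradavg\ averages the clipped gradients of each subject in a
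mini-batch before it adds noise. We take its privacy guarantee
(Section 3.2 of~\cite{marathe}) as their main theorem. For a dataset of
size $n$ with $k$ items per subject, batch size $B$, $q=kB/n$ and $T$
steps, it asserts that there are constants $c_1,c_2$ for which noise scale
$\sigma$ gives subject level $(\varepsilon,\delta)$-DP whenever
\begin{equation}
  \varepsilon<c_1k^2q^2T
  \qquad\text{and}\qquad
  \sigma\ge c_2\frac{kq\sqrt{T\log(1/\delta)}}{\varepsilon}.
  \label{eq:claim}
\end{equation}

The proof in~\cite{marathe} is a reference to Abadi et al.~\cite{abadi},
with a changed sampling probability. The work therefore lies in bounding
the moments of the likelihood ratio between a Gaussian and a mixture of two
Gaussians with weights $1-p$ and $p$. Abadi et al.\ use a binomial
expansion and get an asymptotic bound for $p<1/(16\sigma)$. Bun et
al.~\cite{bun} and Mironov et al.~\cite{mtz} give closed forms. The
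argument of~\cite{mtz}, the closest earlier work, first proves a theorem
comparing the two directions of the divergence. It then splits an integral
at a threshold, symmetrizes one part, and treats the other in three cases.
It assumes $p\le1/5$, $\sigma\ge4$ and two conditions on the order of the
moment. Zhu and Wang~\cite{zhu} and Steinke~\cite{steinke} give exact
binomial sums at integer orders. On that route one must still estimate the
sum and handle the reverse direction.

We instead differentiate the moment with respect to the distance between
the two Gaussians. The factor $p^2$, which expresses amplification by
sampling, appears at once in the derivative, and what remains is bounded by
a multiple of the moment itself. No expansion, split integral or comparison
of directions is needed. Since the resulting bound has no side conditions,
it also covers sampling probabilities near $1$, which are typical for
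subjects with many items. We obtain~\eqref{eq:claim} with $c_1=1$ and
$c_2=3$.

The tools are not ours. Multiplying moment bounds and applying Markov's
inequality is the moments accountant~\cite{abadi}. Conditioning on the rest
of the batch is standard~\cite{ganesh,mtz}, as is Gaussian integration by
parts~\cite{stein}. Differential inequalities for R\'enyi divergences have
been used to study Langevin dynamics~\cite{chourasia,vempala}. Our
contribution is the proof of Lemma~\ref{lem:moment}, which we have not seen
elsewhere. None of the cited results is assumed in our proofs.

We do not prove~\eqref{eq:claim} for the pseudo code exactly as printed
in~\cite{marathe}, because that statement is false. The version we prove
follows four conventions.
\begin{enumerate}
\item[(i)] The number $k$ bounds the \emph{maximum} number of items of a
  subject. The prose and experiments of~\cite{marathe} use the maximum,
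  while the theorem says ``expected''.
\item[(ii)] Items are sampled independently at a public rate $B/n$. This is
  the sampling model of the proof in~\cite{abadi} that~\cite{marathe}
  invokes.
\item[(iii)] The noisy sum is divided by a public number. The pseudo code
  divides by the number of subjects in the batch, which the variance of the
  update then betrays. Wang et al.~\cite{wang} analyze the same kind of
  leak in DP-SGD.
\item[(iv)] If $\varepsilon>\log(1/\delta)$, then $\varepsilon$ replaces
  $\log(1/\delta)$ in the noise bound. This changes nothing at usual
  parameters, including the values $\varepsilon=4$, $\delta=10^{-5}$ used
  in~\cite{marathe}.
\end{enumerate}
The first two fix a reading of the theorem, and the last two correct it.

Section~\ref{sec:def} gives the definitions. Section~\ref{sec:proof}
contains the proof, followed by its consequences for fixed size batches,
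local privacy and entire federations. Section~\ref{sec:limits} shows that
the conventions are needed, and Section~\ref{sec:conclusion} concludes.

\section{Subject Level Privacy and Hierarchical Averaging}
\label{sec:def}

A dataset is a finite set of items, each labeled with its subject. Two
datasets are \emph{adjacent} if one is obtained from the other by deleting
all the items of one subject.

\begin{definition}
A randomized algorithm $\mathcal{A}$ satisfies \emph{subject level
$(\varepsilon,\delta)$-DP} if
\begin{equation}
  \Pr[\mathcal{A}(D)\in S]\le e^{\varepsilon}\Pr[\mathcal{A}(D')\in S]+\delta
  \label{eq:dp}
\end{equation}
for every event $S$ and all adjacent $D,D'$, taken in either order.
\end{definition}

Consider one federation user, in whose dataset each subject has at most $k$
items. Let $\bar g(\theta,x)$ be the loss gradient of item $x$ at
parameters $\theta$, clipped to Euclidean norm at most $C$. For a batch
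$\cB$, let $\cB_w$ be its items with subject $w$, and put
\[
  G(\theta,\cB)=\sum_{w:\,\cB_w\ne\emptyset}\ \frac{1}{|\cB_w|}
  \sum_{x\in\cB_w}\bar g(\theta,x).
\]
Each subject contributes one vector of norm at most $C$ to this sum.

\begin{definition}[\higradavg]
Fix public parameters $B,n,C,\sigma,\eta,T,\theta_0$ with
$\gamma=B/n\in(0,1]$. At step $t=1,\dots,T$, form $\cB_t$ by keeping each
item independently with probability $\gamma$, and set
\[
  y_t=G(\theta_{t-1},\cB_t)+\cN(0,\sigma^2C^2\mathbf{I}),
  \qquad
  \theta_t=\theta_{t-1}-\eta y_t/B.
\]
The output is the transcript $(y_1,\dots,y_T)$.
\end{definition}

The transcript determines every $\theta_t$, so its privacy implies that of
the trained model. By the union bound, a given subject appears in a batch
with probability at most $q=k\gamma$. We allow $q>1$.

\section{Proving Subject Level Differential Privacy}
\label{sec:proof}

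We first bound the moments of one step, and then multiply over the steps.
Throughout, $Z$ is a standard normal variable and $\varphi$ is its density.

\subsection{Moments of a Single Step}

For $p\in[0,1]$ and $s\ge0$, the density of $(1-p)\cN(0,1)+p\,\cN(s,1)$
relative to $\cN(0,1)$ is
\[
  L_s(z)=1-p+p\,e^{sz-s^2/2}.
\]

\begin{lemma}
\label{lem:moment}
For all $p\in[0,1]$, $s\ge0$ and real $a\notin(0,1)$,
\[
  \log\E\,L_s(Z)^a\le\tfrac12\,a(a-1)\,p^2s^2\,e^{(2|a|+1)s^2}.
\]
\end{lemma}

\begin{proof}
Write $Y=e^{sZ-s^2/2}$, $L=L_s(Z)=1-p+pY$ and $m(s)=\E L^a$. The weighted
AM--GM inequality gives $L\ge Y^p$, and clearly $L\le1+Y$. So all
integrands below grow at most exponentially in $|Z|$, locally uniformly in
$s$, and we may differentiate under $\E$ and integrate by parts.

Because $e^{sz-s^2/2}\varphi(z)=\varphi(z-s)$, integration by parts reads
$\E[(Z-s)Yf(Z)]=\E[Yf'(Z)]$. With $f=L_s^{a-1}$ we get
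\begin{equation}
  m'(s)=ap\,\E[(Z-s)YL^{a-1}]=a(a-1)\,p^2s\,\E[(Y/L)^2L^a].
  \label{eq:derivative}
\end{equation}
From $L\ge Y^p$ we have $(Y/L)^2\le Y^b$, where $b=2-2p\in[0,2]$. Complete
the square, and note that $z\mapsto\log L_s(z)$ has derivative in $[0,s]$.
This gives
\[
  \E[Y^bL^a]=e^{b(b-1)s^2/2}\,\E\,L_s(Z+bs)^a\le e^{s^2}e^{2|a|s^2}m(s).
\]
Since $a(a-1)\ge0$, we conclude that
$(\log m)'(s)\le a(a-1)p^2s\,e^{(2|a|+1)s^2}$. Now integrate from $0$,
where $m(0)=1$, bounding the exponential by its value at the upper
endpoint.
\end{proof}

\subsection{The Guarantee for Hierarchical Gradient Averaging}

For $\varepsilon>0$ and $0<\delta<1$, put
$\ell=\max\{\log(1/\delta),\varepsilon\}$.

\begin{theorem}
\label{thm:main}
Let $r\ge q$. Then \higradavg\ satisfies subject level
$(\varepsilon,\delta)$-DP whenever
\begin{equation}
  \varepsilon\le r^2T
  \qquad\text{and}\qquad
  \sigma\ge\frac{3r\sqrt{T\ell}}{\varepsilon}.
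  \label{eq:hyp}
\end{equation}
\end{theorem}

The choice $r=kq$ is~\eqref{eq:claim}, with $c_1=1$ and $c_2=3$. The choice
$r=q$ saves a factor $k$ in the noise when $\varepsilon\le q^2T$. The case
$k=1$ is the DP-SGD theorem of~\cite{abadi}, under convention (iv).

\begin{proof}
Let $D=D'\cup X$, where $X\ne\emptyset$ consists of the items of a subject
absent from $D'$. A batch from $D$ meets $X$ with some probability
$p\le q\le r$.

\emph{Coupling.} Independently for each $t$, sample a batch $\cB'_t$ from
$D'$. Form $\cB''_t$ by adding to it an independent sample from $X$,
conditioned to be nonempty. Let the run on $D'$ use $\cB'_t$. Let the run
on $D$ toss a fresh coin, and use $\cB''_t$ with probability $p$ and
$\cB'_t$ otherwise. Both runs have the correct distribution.
Since~\eqref{eq:dp} is preserved by averaging, we may fix all the pairs
$(\cB'_t,\cB''_t)$. Let $P$ and $P'$ be the resulting laws of the
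transcript on $D$ and $D'$.

Given $y_1,\dots,y_{t-1}$, put $u=G(\theta_{t-1},\cB'_t)$ and
$v=G(\theta_{t-1},\cB''_t)-u$. The vector $v$ is one subject's
contribution, so $\|v\|\le C$. The conditional law of $y_t$ is
$\cN(u,\sigma^2C^2\mathbf{I})$ under $P'$, and under $P$ it is
\[
  (1-p)\,\cN(u,\sigma^2C^2\mathbf{I})+p\,\cN(u+v,\sigma^2C^2\mathbf{I}).
\]
Hence $\Lambda=dP/dP'$ is a product $\Lambda_1\cdots\Lambda_T$ of
conditional density ratios. Under $P'$ and given the past, $\Lambda_t$ is
distributed as $L_s(Z)$ with $s=\|v\|/(\sigma C)\le1/\sigma$.

\emph{Moments.} Let $\lambda=2\ell/\varepsilon\ge2$ and
$a\in\{\lambda+1,-\lambda\}$. For both values,
$a(a-1)=\lambda(\lambda+1)\le\frac32\lambda^2$ and
$2|a|+1\le\frac72\lambda$. By~\eqref{eq:hyp},
\[
  \lambda^2p^2s^2\le\frac{4\ell}{9T}
  \qquad\text{and}\qquad
  \lambda s^2\le\frac{2\varepsilon}{9r^2T}\le\frac29 .
\]
Lemma~\ref{lem:moment} therefore gives
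\begin{equation}
  \log\E_{P'}[\Lambda_t^a\mid y_1,\dots,y_{t-1}]
  \le\frac34\cdot\frac{4\ell}{9T}\cdot e^{7/9}\le\frac{\ell}{T}.
  \label{eq:step}
\end{equation}
Integrating out $y_T,\dots,y_1$ in turn yields $\E_{P'}\Lambda^a\le e^\ell$.

\emph{Tails.} For any event $S$, Markov's inequality gives
\begin{align*}
  P(S)-e^\varepsilon P'(S)&\le P(\Lambda>e^{\varepsilon})
    \le e^{-\lambda\varepsilon}\,\E_{P'}\Lambda^{\lambda+1},\\
  P'(S)-e^\varepsilon P(S)&\le P'(\Lambda<e^{-\varepsilon})
    \le e^{-\lambda\varepsilon}\,\E_{P'}\Lambda^{-\lambda}.
\end{align*}
Both right hand sides are at most $e^{-2\ell+\ell}\le\delta$.
\end{proof}

This completes the proof of the main theorem. The rest of the section
reuses it in other settings.

\subsection{Fixed Size Mini-Batches and User Level Local Privacy}

The proof needs only a coupling whose coin has bias $p\le r$, and a bound
on $v$. If that bound is $\|v\|\le\Delta C$, the same proof applies once
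$\sigma$ is multiplied by $\Delta$.

\begin{corollary}
\label{cor:fixed}
Suppose that datasets have at least $n\ge B$ items, and that each batch is
a uniformly random subset of exactly $B$ items. Let $r\ge q=kB/n$. Then
\higradavg\ satisfies subject level $(\varepsilon,\delta)$-DP whenever
$\varepsilon\le r^2T$ and $\sigma\ge3(k+1)r\sqrt{T\ell}/\varepsilon$.
\end{corollary}

\begin{proof}
We use the replacement coupling found in Ganesh~\cite{ganesh}. Let $J$ be
the number of items of $X$ in a uniform batch from $D$, so that
$p=\Pr[J\ge1]\le q$. Draw a uniform batch $\cB'_t$ from $D'$, and draw $j$
from the law of $J$ given $J\ge1$. Form $\cB''_t$ by replacing $j$
uniformly chosen items of $\cB'_t$ with $j$ uniformly chosen items of $X$.
Using $\cB''_t$ with probability $p$, and $\cB'_t$ otherwise, gives a
uniform batch from $D$.

Deleting one of a subject's $h$ items from a batch changes $G$ by at most
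$C$ if $h=1$, and by at most $2C/h\le C$ if $h\ge2$. Adding the new subject
changes $G$ by at most $C$. So we may take $\Delta=k+1$.
\end{proof}

With $r=q$, this is the noise bound in~\eqref{eq:claim} with $c_2=6$, on
the range $\varepsilon\le q^2T$.

The algorithm \userldp\ of~\cite{marathe} replaces $G$ by the gradient of
the whole batch, clipped to norm $C$. Its goal is user level local DP,
meaning~\eqref{eq:dp} for \emph{any} two datasets.

\begin{corollary}
\userldp\ satisfies user level local $(\varepsilon,\delta)$-DP whenever
$\varepsilon\le T$ and $\sigma\ge6\sqrt{T\ell}/\varepsilon$.
\end{corollary}

\begin{proof}
Draw $\cB'_t$ from one dataset and $\cB''_t$ from the other, and take
$p=r=1$ and $\Delta=2$.
\end{proof}

\subsection{Composition Over Rounds and Federation Users}

Now let a subject's items be spread over many users. In each round the
server picks $N$ users, independently of the data. A chosen user $i$ runs
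$T_i$ steps of \higradavg\ from the current model, with its own public
parameters, and the server averages the results.

\begin{corollary}
\label{cor:federation}
Suppose that each user $i$ calibrates its noise by Theorem~\ref{thm:main}
for $R$ rounds, that is, with $T=RT_i$. Then the joint transcript of
$\lfloor R/N\rfloor$ rounds satisfies subject level
$(\varepsilon,\delta)$-DP, where adjacency deletes a subject from all users
at once.
\end{corollary}

\begin{proof}
Fix the server's choices and list all steps in one sequence, round by round
and user by user. By~\eqref{eq:step}, a step of user $i$ has conditional
log moment at most $\ell/(RT_i)$. This also holds if user $i$ has no item
of the subject, since its density ratio is then $1$. A round thus
contributes at most $N\ell/R$, so again $\E_{P'}\Lambda^a\le e^\ell$. The
tail argument is unchanged.
\end{proof}

\section{Limits of the Guarantee}
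\label{sec:limits}

Our statements differ from those printed in~\cite{marathe} by the four
conventions, and also in the number of rounds: Section 3.5
of~\cite{marathe} allows $R/\sqrt N$ where Corollary~\ref{cor:federation}
allows $R/N$. None of these differences can simply be removed.

\begin{proposition}
\label{prop:conventions}
Let $c_1,c_2>0$. If any one of conventions \textup{(i)--(iv)} is replaced
by the literal reading of~\cite{marathe}, and the other three are kept,
then~\eqref{eq:claim} does not imply subject level
$(\varepsilon,\delta)$-DP. Nor does it for the pseudo code as printed.
\end{proposition}

\begin{proposition}
\label{prop:rounds}
Corollary~\ref{cor:federation} is false with $R/\sqrt N$ rounds.
\end{proposition}

The counterexamples are given in the appendix.

\section{Conclusion}
\label{sec:conclusion}

Identity~\eqref{eq:derivative} reduces the subsampled Gaussian estimate to
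a first order differential inequality. With it, the corrected privacy
theorem for \higradavg\ has a short and complete proof. The bounds
of~\cite{bun,mtz} remain stronger for small $p$ at orders well above
$\sigma^2$, but the theorem never uses those orders. We have not treated
the utility bounds or the algorithm \emph{LocalGroupDP} of~\cite{marathe}.
For fixed size batches our counterexample has large $\varepsilon$, and we
leave open whether the full range in~\eqref{eq:claim} is valid for such
batches when $\varepsilon\le1$.

\begin{thebibliography}{99}

\bibitem{abadi}
M.~Abadi, A.~Chu, I.~Goodfellow, H.~B. McMahan, I.~Mironov, K.~Talwar and
L.~Zhang. Deep learning with differential privacy. In \emph{CCS}, 2016.
arXiv:1607.00133.

\bibitem{bun}
M.~Bun, C.~Dwork, G.~N. Rothblum and T.~Steinke. Composable and versatile
privacy via truncated CDP. In \emph{STOC}, 2018.

\bibitem{chourasia}
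R.~Chourasia, J.~Ye and R.~Shokri. Differential privacy dynamics of
Langevin diffusion and noisy gradient descent. In \emph{NeurIPS}, 2021.

\bibitem{dmns}
C.~Dwork, F.~McSherry, K.~Nissim and A.~Smith. Calibrating noise to
sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{ganesh}
A.~Ganesh. Tight group-level DP guarantees for DP-SGD with sampling via
mixture of Gaussians mechanisms. arXiv:2401.10294, 2024.

\bibitem{marathe}
V.~J. Marathe, P.~Kanani, D.~Peterson and G.~Steele Jr. Subject granular
differential privacy in federated learning. arXiv:2206.03617, 2022.

\bibitem{mcmahan}
H.~B. McMahan, D.~Ramage, K.~Talwar and L.~Zhang. Learning differentially
private recurrent language models. In \emph{ICLR}, 2018.

\bibitem{mtz}
I.~Mironov, K.~Talwar and L.~Zhang. R\'enyi differential privacy of the
sampled Gaussian mechanism. arXiv:1908.10530, 2019.

\bibitem{stein}
C.~M. Stein. Estimation of the mean of a multivariate normal distribution.
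\emph{Annals of Statistics}, 9(6):1135--1151, 1981.

\bibitem{steinke}
T.~Steinke. Composition of differential privacy \& privacy amplification by
subsampling. arXiv:2210.00597, 2022.

\bibitem{vempala}
S.~Vempala and A.~Wibisono. Rapid convergence of the unadjusted Langevin
algorithm: Isoperimetry suffices. In \emph{NeurIPS}, 2019.

\bibitem{wang}
W.~Wang, S.~Cui, H.~Cui and X.~Yuan. Rethinking the security of DP-SGD: A
corrected analysis of differentially private machine learning.
arXiv:2605.15648, 2026.

\bibitem{zhu}
Y.~Zhu and Y.-X. Wang. Poisson subsampled R\'enyi differential privacy. In
\emph{ICML}, 2019.

\end{thebibliography}

\appendix

\section{Additional Proofs}

All examples are one dimensional, with $C=1$ and linear losses, so each
item has a constant gradient. We use $\Pr[Z>x]\le e^{-x^2/2}$ for $x\ge0$.
If a statistic of the output has laws $\cN(\mu,1)$ and $\cN(0,1)$ on
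adjacent datasets, with $\mu>0$, then~\eqref{eq:dp} for the event that it
exceeds $\mu/2$ requires
\begin{equation}
  \delta\ge1-(1+e^\varepsilon)e^{-\mu^2/8}.
  \label{eq:test}
\end{equation}
Whenever we use~\eqref{eq:test}, the statistic is the normalized sum of all
the $y_t$, which can be read off the final model.

\begin{proof}[Proof of Proposition~\ref{prop:conventions}]
\emph{(i) Let $k$ be the average number of items per subject.}
Fix $\varepsilon\le\log(1/\delta)$. Let $D'$ have $K$ subjects with one
item each, of gradient $0$, and let $X$ have $K$ items of gradient $1$. In
both datasets $1\le k\le2$, so $\gamma\le kq\le4\gamma$.
Thus~\eqref{eq:claim} holds for $T>\varepsilon/(c_1\gamma^2)$ and
$\sigma=4c_2\gamma\sqrt{T\log(1/\delta)}/\varepsilon$. As $K\to\infty$
with $\gamma$ and $T$ fixed, the probability that all $T$ batches meet $X$
tends to $1$. Privacy for all $K$ would therefore imply~\eqref{eq:test}
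with
\[
  \mu=\frac{\sqrt T}{\sigma}
     =\frac{\varepsilon}{4c_2\gamma\sqrt{\log(1/\delta)}}.
\]
This fails for small $\gamma$.

\emph{(ii) Let batches have exactly $B$ items.}
Put $\sigma=c_2\sqrt{2/c_1}$ and fix an integer $M$ with
$M^2>c_1\sigma^2$. Take $T=1$, $B=k$ and $n=Mk^2$, so that $q=1/M$, and
take $\varepsilon=\log(1/\delta)=c_1k^2/(2M^2)$. Then~\eqref{eq:claim}
holds. Let $D'$ have $n$ subjects with one item each, of gradient $-1$, and
let $X$ have $k$ items of gradient $0$. On $D'$ we always have
$y_1=-k+\sigma Z$. On $D$ the batch equals $X$ with probability at least
$(n+k)^{-k}$, and then $y_1=\sigma Z$. For the event $y_1>0$, privacy
requires
\[
  \tfrac12(n+k)^{-k}\le e^{\varepsilon-k^2/(2\sigma^2)}+e^{-\varepsilon}.
\]
As $k\to\infty$, the left side is $e^{-O(k\log k)}$. By the choice of $M$,
the right side is $e^{-\Omega(k^2)}$, a contradiction.

\emph{(iii) Divide by the number of subjects in the batch.}
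Let all gradients be $0$, and take $T=k=\gamma=1$ and $\varepsilon<c_1$.
The normalized update is $\sigma Z$ on a dataset with one subject, and
$\sigma Z/2$ on a dataset with two. Privacy requires
\[
  \delta\ge\Pr[Z>x]-e^\varepsilon\Pr[Z>2x]\qquad\text{for all }x.
\]
The right side is positive for large $x$ and does not involve $\sigma$. So
for small $\delta$, no noise scale suffices.

The printed pseudo code, which also uses fixed size batches, fails in the
same way. Let $B=2$, let $D'$ have two subjects with one item each, and let
$|X|=2$. The divisor is always $2$ on $D'$, and it is $1$ with probability
$1/6$ on $D$. Privacy requires
$\delta\ge\frac16\Pr[Z>x]-e^\varepsilon\Pr[Z>2x]$ for all $x$. For any
$\varepsilon$, this fails for small $\delta$ regardless of $\sigma$.

\emph{(iv) Keep $\log(1/\delta)$ for all $\varepsilon$.}
Take $k=\gamma=1$. Let the item of $X$ have gradient $1$, and all other
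items gradient $0$. Choose $T>\varepsilon/c_1$ and
$\sigma=c_2\sqrt{T\log(1/\delta)}/\varepsilon$. Then
$\mu=\varepsilon/(c_2\sqrt{\log(1/\delta)})$, and~\eqref{eq:test} fails as
$\varepsilon\to\infty$ with $\delta$ fixed.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rounds}]
Fix $\varepsilon$ and $\delta$, and let $R=N\ge\varepsilon$ be a perfect
square. Take $N$ users with identical parameters, $T_i=k=\gamma=1$ and
$\sigma=3\sqrt{R\ell}/\varepsilon$. This is the calibration of
Theorem~\ref{thm:main} for $R$ steps with $r=1$. Give every user one item
of the same subject, with gradient $1$, and let all other gradients be $0$.
In $R/\sqrt N$ rounds there are $R\sqrt N$ steps, so
\[
  \mu^2=\frac{R\sqrt N}{\sigma^2}=\frac{\varepsilon^2\sqrt N}{9\ell}.
\]
Hence~\eqref{eq:test} fails for large $N$.
\end{proof}

\end{document}
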